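# Which actuators switch off? Sparse infinite horizon control of semilinear parabolic equations at non-hyperbolic equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract:** Infinite horizon problems for autonomous semilinear parabolic equations are studied, with finitely many actuators, an $L^1$ control cost of weight $\alpha$, and $L^p$ bounds on the controls, $2\le p\le\infty$. The linearization at the equilibrium is stabilizable, but it may have unstable eigenvalues and $d$ eigenvalues on the imaginary axis. The results concern calm minimizers. All global minimizers are calm if $p=\infty$, and for almost every size of the bounds otherwise. We prove that after a finite time the control takes only sign patterns from an explicit list, which depends on the linearization and the actuators alone. For actuators in general position, at most $d$ then act simultaneously. For unforced stabilization with stationary or periodic neutral modes and $\alpha$ below an explicit threshold, all but at most $d$ such actuators switch off for good. The optimal state then decays exponentially, unless the neutral modes oscillate and $p<3$, in which case it is $O(t^{-(3p-1)/(3-p)})$. Examples show that the number $d$, the threshold, and this exponent cannot be improved.

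**Keywords:** semilinear parabolic equation, sparse optimal control, infinite horizon, non-hyperbolic equilibrium, decay rates

## 1. Introduction

Our subject is the long time behavior of the solutions of

$$(\mathrm P)\qquad \min_{u\in\mathcal U_{ad}} J(u):=\frac12\int_Q|y_u-y_d|^2\,dx\,dt+\alpha j(u),\qquad j(u)=\int_0^\infty|u(t)|_1\,dt.$$

Here $\alpha>0$, $|u|_1=\sum_{i=1}^m|u_i|$, $\mathcal U=L^1(0,\infty)^m\cap L^p(0,\infty)^m$ with $2\le p\le\infty$, and

$$\mathcal U_{ad}=\{u\in\mathcal U:\|u_i\|_{L^p}\le\gamma_i,\ 1\le i\le m\},\qquad 0<\gamma_i<\infty.$$

The state $y_u$ solves

$$\begin{cases}\partial_ty+Ay+f(x,y)=g+Bu\ \text{ in }Q=\Omega\times(0,\infty),\\ \partial_{n_A}y=0\text{ on }\partial\Omega\times(0,\infty),\quad y(0)=y_0\text{ in }\Omega,\end{cases}\tag{1.1}$$

with $Bu=\sum_iu_i(t)\psi_i(x)$ and $Ay=-\sum_{i,j}\partial_{x_j}[a_{ij}(x)\partial_{x_i}y]+a_0(x)y$. We place the equilibrium at the origin and move the linear part of $f$ into $a_0$, so that $A$ is the linearization. A control, or one of its components, *switches off* if it vanishes almost everywhere after some time.

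The purpose of the term $j$ is to make optimal controls switch off. Casas and Kunisch (2024) proved this for (P) under hypotheses which, for time independent coefficients, make the equilibrium exponentially stable; see also Casas and Kunisch (2017), and Kalise, Kunisch and Rao (2017) for discounted finite dimensional problems. Oishi, Iwata and Nagahara (2026) obtain switch-off for unstable linear discrete time systems without state cost. They exclude eigenvalues on the unit circle, or remove them by an exponential weight. Agrachev and Kazandjian (2025) treat linear ordinary differential equations with a pure $L^1$ cost. For the harmonic oscillator, their infimum is approached by ever more and ever shorter pulses.

A single neutral mode can destroy the switch-off property. Take $\Omega=(0,1)$, $A=-\partial_{xx}$, $f=g=y_d=0$, $m=1$, $\psi_1=y_0=1$, and $p=2$. Every admissible control of finite cost satisfies $j(u)\ge1$ and $1=-2\int_0^\infty y_uu\,dt\le2\gamma_1\|y_u\|_{L^2(Q)}$. Both are equalities only for $u=-2\gamma_1^2e^{-2\gamma_1^2t}$. This control is therefore optimal for every $\alpha$, and it never vanishes.

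Neutral modes arise from conservation laws, from symmetries, and at bifurcation points. We determine what replaces switch-off in their presence. Let $d$ be the number of eigenvalues of $A$ on the imaginary axis, counted with algebraic multiplicity. We assume stabilizability and consider calm minimizers (Definition 3.1).

1. For all data and every $\alpha$, the sign pattern of an optimal control eventually belongs to a list determined by $A$ and $B$ alone (Theorem 4.1). For actuators in general position, at most $d$ of them then act at the same time. For self-adjoint $A$, the list is given by the faces of a polytope.
2. Let $g=y_d=0$, let the neutral modes be stationary or have a common period, and let $\alpha\kappa<1$, with $\kappa$ defined in (5.2). Then all but at most $d$ actuators in general position switch off. The state decays exponentially if the neutral modes are stationary or $p\ge3$, and it is $O(t^{-(3p-1)/(3-p)})$ otherwise (Theorem 5.1 and Corollary 5.3). We have $\kappa=0$ if $f$ has no quadratic term, and also at a simple Hopf point.
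3. If $d\ge1$, switch-off fails for suitable data when $\alpha$ is small. For self-adjoint $A$ it fails for generic $y_d$ and every $\alpha$, and the list in item 1 is exact for small $\alpha$. The number $d$, the condition $\alpha\kappa<1$, and the algebraic rate in item 2 cannot be improved in general (Section 6).

We do not know whether more than $d$ actuators in general position can take turns forever when $g=y_d=0$ and the other hypotheses of item 2 fail.

Several classical ideas are used. Calmness is taken from Clarke (1983), and the realization of minimal fuel by finitely many impulses from Neustadt (1964). The passage from integral inequalities to decay is in the spirit of Datko (1972). Our face condition is a dynamic counterpart of the one of Donoho (2005) for $\ell^1$ minimization.

Section 2 deals with the state equation, and Section 3 with the optimality conditions. Section 4 identifies the actuators that can remain active. Section 5 treats the stabilization problem, and Section 6 contains the converse results.

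## 2. Analysis of the state equation

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, $\|\cdot\|_\infty$ for the norm of $L^\infty(\Omega)$, and

$$[r]=\int_0^\infty\|r(t)\|_\infty\,dt.$$

The argument $x$ of $f$ is usually omitted. The following two assumptions hold throughout.

**Assumption 2.1** *The set $\Omega\subset\mathbb R^n$, $n\le3$, is a bounded Lipschitz domain. The coefficients $a_{ij},a_0$ belong to $L^\infty(\Omega)$, and $(a_{ij})$ is uniformly elliptic. The functions $\psi_i\in L^\infty(\Omega)$ are linearly independent. Further, $y_0\in L^\infty(\Omega)$, $y_d\in L^2(Q)$, and $\int_0^\infty\|g(t)\|_\infty^2dt<\infty$.*

*The function $f$ is measurable in $x$ and of class $C^2$ in $y$, and*

$$f(x,0)=f_y(x,0)=0,\qquad f(x,y)y\ge-C_fy^2.$$

*For $y$ in bounded sets, $f_{yy}$ is bounded and continuous in $y$, uniformly in $x$.*

**Assumption 2.2** *No complex eigenfunction of $A^*$ whose eigenvalue has nonpositive real part is orthogonal to all the $\psi_i$.*

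Neither symmetry of $(a_{ij})$ nor a sign of $a_0$ is required. The semigroup $e^{-tA}$ on $L^2(\Omega)$ is analytic, compact, and positive, and

$$\|e^{-tA}v\|_\infty\le C\min\{\|v\|_\infty,\ t^{-n/4}\|v\|\},\qquad0<t\le1.\tag{2.1}$$

The same holds for $A^*$; see Ouhabaz (2005).

Let $\Pi_-,\Pi_0,\Pi_+$ be the spectral projections of $A$ for the eigenvalues with negative, zero, and positive real part. The ranges of $\Pi_-$, $\Pi_0$, and their adjoints are finite dimensional subspaces of $L^\infty(\Omega)$. We put

$$X_0=\Pi_0L^2(\Omega),\qquad X_0^*=\Pi_0^*L^2(\Omega),\qquad d=\dim X_0,\qquad b_i=\Pi_0\psi_i.$$

By Assumption 2.2, pole placement on the range of $\Pi_-+\Pi_0$ gives a bounded operator $F:L^2(\Omega)\to\mathbb R^m$ for which $e^{-t(A+BF)}$ is exponentially stable; see Triggiani (1975). By Duhamel's formula this semigroup also satisfies (2.1). Hence there are $M,\omega>0$ such that

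$$\|e^{-tA}\Pi_+\|+\|e^{tA}\Pi_-\|+\|e^{-t(A+BF)}\|\le Me^{-\omega t},\qquad t\ge0,\tag{2.2}$$

in the operator norms of both $L^2(\Omega)$ and $L^\infty(\Omega)$.

Solutions are understood as mild solutions that are bounded on $\Omega\times(0,T)$ for every finite $T$.

**Lemma 2.3** *For every $u\in\mathcal U$, equation (1.1) has a unique solution. With $\rho(t)=\|g(t)+Bu(t)\|_\infty$,*

$$\|y_u(t)\|_\infty\le C\Big(\|y_u(s)\|_\infty+\int_s^t\rho\Big),\qquad0\le s\le t\le s+1,\tag{2.3}$$

$$\|y_u(t)\|_\infty\le C\Big(\|y_u\|_{L^2(\Omega\times(t-1,t))}+\int_{t-1}^t\rho\Big),\qquad t\ge1.\tag{2.4}$$

*If $y_u\in L^2(Q)$, then $\|y_u(t)\|_\infty$ is bounded, is square integrable, and tends to zero.*

*Proof.* On the interval of existence we write $f(y_u)=cy_u$ with $c\ge-C_f$. The comparison principle gives

$$|y_u(t)|\le e^{-(t-s)(A-C_f)}|y_u(s)|+\int_s^te^{-(t-s')(A-C_f)}|g+Bu|(s')\,ds'.$$

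With (2.1) this yields (2.3), and hence global existence. Using the second bound in (2.1) and averaging over $s\in(t-1,t-\frac12)$ gives (2.4). The last assertion follows from these two estimates. ■

At an equilibrium that is not exponentially stable, a small change of the control can make the cost infinite. The next lemma uses feedback to turn approximate trajectories into exact ones.

**Lemma 2.4** *Let $\bar u\in\mathcal U$ and $\bar y=y_{\bar u}\in L^2(Q)$. Let $\chi:(0,\infty)\to\{0,1\}$ satisfy $1-\chi\in L^1(0,\infty)$. There exist $\delta,C>0$ with the following property. Suppose that $\hat u\in\mathcal U$ and*

$$\partial_t\hat y+A\hat y+f(\hat y)=g+B\hat u+r,\qquad\hat y(0)=y_0,\tag{2.5}$$

*with $\|\hat y-\bar y\|_{L^\infty(Q)}\le\delta$ and $[r]\le\delta$. Then there is a function $w$ with*

$$\|w\|_{L^\infty(Q)}+[w]\le C[r]$$

*such that $\hat y+w$ is the state associated with $u=\hat u-\chi Fw$.*

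*Proof.* We have to solve

$$\partial_tw+(A+BF)w=(1-\chi)BFw-\big(f(\hat y+w)-f(\hat y)\big)-r,\qquad w(0)=0.$$

In the argument of $f$, truncate $w$ at a level $\delta_1\in[\delta,1]$. The truncated equation has a global solution. Its right hand side is bounded in $L^\infty(\Omega)$ by $c(t)\|w(t)\|_\infty+\|r(t)\|_\infty$, where

$$c(t)=C\big(1-\chi(t)+\|\bar y(t)\|_\infty+\delta_1\big).$$

By Lemma 2.3 we can fix $\delta_1$ so small that $M\int_s^tc\le C+\frac\omega2(t-s)$ for all $s\le t$. Then (2.2) and Gronwall's lemma give

$$\|w(t)\|_\infty\le C\int_0^te^{-\omega(t-s)/2}\|r(s)\|_\infty\,ds.$$

This proves the estimate, and the truncation is inactive if $\delta$ is small. ■

We call $r$ the *residual* of the pair $(\hat u,\hat y)$. The same argument applies to the evolution operator $V(t,s)$ of the equation $\partial_tz+Az+f_y(\bar y)z+\chi BFz=0$. It gives, in both operator norms,

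$$\|V(t,s)\|\le Ce^{-\omega(t-s)/2}.\tag{2.6}$$

## 3. Existence of calm minimizers and first order conditions for (P)

If some $u\in\mathcal U_{ad}$ has finite cost, then (P) has a solution. Indeed, a minimizing sequence is bounded in $\mathcal U$, and by Lemma 2.3 its states are bounded in $L^2(Q)\cap L^\infty(Q)$. One passes to the limit on each bounded time interval by compactness and uses lower semicontinuity, as in Casas and Kunisch (2024, Theorem 3.1).

**Definition 3.1** *A control $\bar u\in\mathcal U_{ad}$ with $J(\bar u)<\infty$ is a calm minimizer if the following holds for some $\varepsilon>0$ and $\Lambda\ge0$.*

- *For $p=\infty$: $J(\bar u)\le J(u)$ for all $u\in\mathcal U_{ad}$ with $j(u-\bar u)\le\varepsilon$.*
- *For $p<\infty$: for all $u\in\mathcal U$ with $j(u-\bar u)\le\varepsilon$,*

$$J(\bar u)\le J(u)+\Lambda\sum_{i=1}^m\big(\|u_i\|_{L^p}^p-\gamma_i^p\big)^+.\tag{3.1}$$

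For $p=\infty$ every global minimizer is thus calm.

**Proposition 3.2** *Let $p<\infty$. For almost every $\lambda>0$, all global minimizers of finite cost for the bounds $\lambda\gamma_1,\dots,\lambda\gamma_m$ are calm.*

*Proof.* The optimal value $\mathcal V(\lambda)$ is nonnegative and nonincreasing, so it is differentiable at almost every point where it is finite. At such a point,

$$\mathcal V(\lambda')\ge\mathcal V(\lambda)-C(\lambda'^p-\lambda^p)\qquad\forall\lambda'\ge\lambda.\tag{3.2}$$

Given $u\in\mathcal U$, take $\lambda'=\max\{\lambda,\max_i\|u_i\|_{L^p}/\gamma_i\}$ and use $J(u)\ge\mathcal V(\lambda')$. ■

**Theorem 3.3** *Let $\bar u$ be a calm minimizer with state $\bar y$. There is a bounded function $\bar\varphi\in C([0,\infty);L^2(\Omega))$ solving*

$$-\partial_t\bar\varphi+A^*\bar\varphi+f_y(\bar y)\bar\varphi=\bar y-y_d\ \text{ in }Q,\qquad\partial_{n_{A^*}}\bar\varphi=0,\tag{3.3}$$

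*such that, with $\bar\phi_i(t)=(\bar\varphi(t),\psi_i)$ and for almost all $t$,*

$$\bar u_i(t)\text{ minimizes }\begin{cases}\bar\phi_i(t)v+\alpha|v|+\frac{\mu_i}p|v|^p\ \text{ over }v\in\mathbb R&\text{if }p<\infty,\\ \bar\phi_i(t)v+\alpha|v|\ \text{ over }|v|\le\gamma_i&\text{if }p=\infty.\end{cases}\tag{3.4}$$

*Here $\mu_i\ge0$, and $\mu_i=0$ if $\|\bar u_i\|_{L^p}<\gamma_i$.*

*Proof.* For $p<\infty$, let $\chi=1$ and let $\Psi$ be the sum of $\alpha j$ and the penalty in (3.1). For $p=\infty$, let $\Psi=\alpha j$ and let $\chi$ be the indicator function of $\{t:|\bar u_i(t)|\le\gamma_i/2\ \forall i\}$. In both cases $1-\chi$ is integrable, and $\Psi$ is convex and locally Lipschitz on $\mathcal U$. Set

$$\mathcal C=\{v\in\mathcal U:|\bar u_i+v_i|\le\gamma_i\text{ a.e. on }\{\chi=0\},\ 1\le i\le m\},$$

$$Lv(t)=\int_0^tV(t,s)Bv(s)\,ds,\qquad Rv=v-\chi FLv.$$

By (2.6), $\|Lv\|_{L^\infty(Q)}+[Lv]\le Cj(v)$. For $v\in\mathcal C$ and $\rho\downarrow0$, the pair $(\bar u+\rho Rv,\bar y+\rho Lv)$ has a residual with $[r]=O(\rho^2)$. Lemma 2.4 corrects it to an exact pair, changing the control by $O(\rho^2)$ in $L^1\cap L^\infty$ and only where $\chi=1$. For $p=\infty$ the corrected control is admissible when $\rho$ is small. Calmness gives

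$$\int_Q(\bar y-y_d)Lv\,dx\,dt+\Psi'(\bar u;Rv)\ge0\qquad\forall v\in\mathcal C.$$

By the sum and chain rules for continuous convex functions, there is $\eta\in\partial\Psi(\bar u)$ with

$$\int_Q(\bar y-y_d)Lv\,dx\,dt+\int_0^\infty\eta\cdot Rv\,dt\ge0\qquad\forall v\in\mathcal C.\tag{3.5}$$

Since the two parts of $\Psi$ are continuous on $L^1$ and on $L^p$ respectively, the same rules give $\eta_i=\alpha\lambda_i+\mu_i|\bar u_i|^{p-2}\bar u_i$. Here $\lambda_i(t)\in\partial|\cdot|(\bar u_i(t))$, $\mu_i$ is as stated, and the second term is absent for $p=\infty$. Define

$$\bar\varphi(s)=\int_s^\infty V(t,s)^*\big(\bar y-y_d-\chi F^*\eta\big)(t)\,dt.$$

This function is bounded, by (2.6) and because $\eta_i\in L^\infty+L^{p'}$. By Fubini's theorem, (3.5) reads $\int_0^\infty(B^*\bar\varphi+\eta)\cdot v\,dt\ge0$ for all $v\in\mathcal C$. This implies (3.4) and $\chi(B^*\bar\varphi+\eta)=0$. By construction, $\bar\varphi$ solves (3.3) with the additional term $\chi F^*(B^*\bar\varphi+\eta)$ on the left, and this term vanishes. ■

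Since $\bar\phi_i$ is bounded and $p\ge2$, condition (3.4) implies almost everywhere

$$\bar u_i\ne0\ \Rightarrow\ -\operatorname{sign}(\bar u_i)\,\bar\phi_i\ge\alpha,\qquad\quad(|\bar\phi_i|-\alpha)^+\le C|\bar u_i|.\tag{3.6}$$

## 4. The actuators that remain active

For $\zeta\in X_0^*$ we define

$$N_i(\zeta)=\sup_{t\in\mathbb R}|(e^{tA^*}\zeta,\psi_i)|,\qquad K=\{\zeta\in X_0^*:N_i(\zeta)\le1,\ 1\le i\le m\}.$$

The set $K$ is closed, convex, symmetric, and invariant under $e^{tA^*}$. The common zeros of the $N_i$ form an $A^*$-invariant subspace, which is trivial by Assumption 2.2. Thus $K$ contains no line and is compact.

A pattern $s\in\{-1,0,1\}^m$ is called *sustainable* if there is $\zeta\in K$ with

$$(\zeta,\psi_i)=s_i\quad\text{whenever }s_i\ne0.\tag{4.1}$$

The actuators are in *general position* if no $\zeta\in K$ satisfies $N_i(\zeta)=1$ for more than $d$ indices. The actuators $c_i\psi_i$ are in general position for almost every $c\in(0,\infty)^m$. Indeed, failure means that for some set $I$ of $d+1$ indices, $(1/c_i)_{i\in I}$ lies in the image of $\operatorname{span}K$ under the Lipschitz map $(N_i)_{i\in I}$. This image is a null set in $\mathbb R^{d+1}$.

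**Theorem 4.1** *Let $\bar u$ be a calm minimizer. Then the distance in $L^2(\Omega)$ from $\bar\varphi(t)$ to $\alpha K$ tends to zero as $t\to\infty$. Moreover, there is $T^*<\infty$ such that $\operatorname{sign}\bar u(t)$ is sustainable for almost all $t>T^*$.*

*Proof.* By Lemma 2.3, $q=\bar y-y_d-f_y(\bar y)\bar\varphi$ belongs to $L^2(Q)$. Since $\partial_t\bar\varphi=A^*\bar\varphi-q$ and $\bar\varphi$ is bounded,

$$\begin{aligned}\Pi_+^*\bar\varphi(t)&=\int_t^\infty e^{-(s-t)A^*}\Pi_+^*q(s)\,ds,\\ \Pi_-^*\bar\varphi(t)&=e^{tA^*}\Pi_-^*\bar\varphi(0)-\int_0^te^{(t-s)A^*}\Pi_-^*q(s)\,ds,\\ \Pi_0^*\bar\varphi(T+t)&=e^{tA^*}\Pi_0^*\bar\varphi(T)-\int_0^te^{(t-s)A^*}\Pi_0^*q(T+s)\,ds.\end{aligned}\tag{4.2}$$

The first two components tend to zero by (2.2). The last integral tends to zero as $T\to\infty$, locally uniformly in $t\in\mathbb R$. Hence every sequence $t_k\to\infty$ has a subsequence along which

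$$\bar\varphi(t_k+t)\to\alpha e^{tA^*}\zeta\quad\text{locally uniformly in }t\in\mathbb R\tag{4.3}$$

for some $\zeta\in X_0^*$. By (3.6), $(|\bar\phi_i|-\alpha)^+$ is integrable on $(0,\infty)$. Its translates can therefore only converge to zero, which means that $\zeta\in K$. This proves the first assertion.

Suppose that a pattern $s$ is taken on a set of positive measure in every interval $(T,\infty)$. Choose $t_k\to\infty$ at which it is taken and (3.6) holds. The limit in (4.3) satisfies $-s_i(\zeta,\psi_i)\ge1$ whenever $s_i\neq0$, and equality holds because $\zeta\in K$. Thus $-\zeta$ satisfies (4.1). As there are finitely many patterns, the proof is complete. ■

**Corollary 4.2** *Every calm minimizer $\bar u$ has the following properties.*

*i) If the actuators are in general position, at most $d$ components of $\bar u(t)$ are nonzero for almost all $t>T^*$. If $d=0$, then $\bar u$ switches off.*

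*ii) Let $d\ge1$ and $A=0$ on $X_0$; the latter holds whenever $A$ is self-adjoint. Put $P=\operatorname{conv}\{\pm b_1,\dots,\pm b_m\}\subset X_0$. A pattern $s\neq0$ is sustainable if and only if the points $s_ib_i$ with $s_i\ne0$ lie in a common proper face of $P$. In particular, $\bar u_i$ switches off if $b_i$ is an interior point of $P$.*

*iii) Let the spectrum of $A$ on the imaginary axis be a simple zero eigenvalue or a simple conjugate pair. Then $N_i=c_iN$ for a common norm $N$, and $\bar u_i$ switches off whenever $c_i<\max_lc_l$.*

*Proof.* Statement i) follows from the definitions. In ii), $K$ is the polar of $P$. Hence the proper faces of $P$ are the nonempty sets $\{z\in P:(\zeta,z)=1\}$ with $\zeta\in K$. In iii), the $N_i$ are seminorms on a line, or seminorms on a plane invariant under one group of rotations. They are therefore multiples of a common norm, and $N_i<1$ on $K$ if $c_i<\max_lc_l$. ■

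**Remark 4.3** Calmness cannot be omitted for $p<\infty$. Let $\Omega=(0,1)$, $A=-\partial_{xx}-1$, $f=g=y_d=0$, $m=1$, $\psi_1=y_0=1$, $p=2$, and $\gamma_1=\sqrt2$. Then $d=0$. Finite cost requires $\int_0^\infty e^{-t}u\,dt=-1$, and the only admissible control with this property is $u=-2e^{-t}$.

## 5. The stabilization problem

Theorem 4.1 allows the set of active actuators to change forever, and Theorem 6.2 will show that this happens. We now prove that the optimal control settles down when $g=y_d=0$ and two further conditions hold. The first is

$$e^{\tau A}=I\ \text{ on }X_0\quad\text{for some }\tau>0.\tag{5.1}$$

It covers all self-adjoint operators, as well as a simple pair of imaginary eigenvalues. Under (5.1), $K$ is a neighborhood of zero in $X_0^*$, and

$$|z|_K=\max_{\zeta\in K}(\zeta,z)$$

is a norm on $X_0$. It measures the least value of $j$ needed to remove $z$ in the linearized neutral dynamics. Let $\kappa$ be the smallest nonnegative number such that

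$$\int_0^\tau\!\!\int_\Omega f_{yy}(x,0)\,(e^{-tA}z)^2\,e^{tA^*}\zeta\,dx\,dt\le\kappa\int_0^\tau\|e^{-tA}z\|^2dt\tag{5.2}$$

for all $z\in X_0$ and $\zeta\in K$ with $(\zeta,z)=|z|_K$. It is finite because $K$ is bounded in $L^\infty(\Omega)$. The second condition is $\alpha\kappa<1$. For $2\le p<3$ we set

$$\beta=\frac{3p-1}{3-p}\ge5.$$

**Theorem 5.1** *Let $g=y_d=0$, and let $\bar u$ be a calm minimizer.*

*i) Without further assumptions, $\int_T^\infty(\|\bar y\|_\infty^2+|\bar u|_1)\,dt\le C/T$.*

*ii) Assume (5.1) and $\alpha\kappa<1$. Then there are $C,\nu>0$ and $\zeta\in K$ such that the following holds for $T\ge1$. If $A=0$ on $X_0$, or if $3\le p\le\infty$, then*

$$\|\bar y(T)\|_\infty+\int_T^\infty|\bar u|_1\,dt+\|\bar\varphi(T)-\alpha e^{TA^*}\zeta\|\le Ce^{-\nu T}.\tag{5.3}$$

*In the remaining case,*

$$\|\bar y(T)\|_\infty+\int_T^\infty|\bar u|_1\,dt\le CT^{-\beta},\qquad\|\bar\varphi(T)-\alpha e^{TA^*}\zeta\|\le CT^{1-\beta}.\tag{5.4}$$

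The cost remaining after time $T$ is of first order in $\bar y(T)$, so a direct comparison gives only i). For ii) we identify the first order term as $\alpha|\Pi_0\bar y(T)|_K$, from below and from above, and cancel it. We use the notation

$$Y(t)=\|\bar y(t)\|_\infty,\qquad E(T)=\int_T^\infty\|\bar y\|^2dt,\qquad U(T)=\int_T^\infty|\bar u|_1\,dt.$$

The comparisons rest on an auxiliary lemma.

**Lemma 5.2** *In the setting of Theorem 5.1, let $(\hat u,\hat y)$ be a family of pairs depending on $T$, with residuals $r$ and with $\hat u=\bar u$ on $(0,T)$. Suppose that $\|\hat y-\bar y\|_{L^\infty(Q)}$, $[r]$, and the norms of $\hat u$ in $L^1(T,\infty)^m$ and $L^\infty(T,\infty)^m$ tend to zero as $T\to\infty$. Then, for large $T$,*

$$J(\bar u)\le\frac12\|\hat y\|_{L^2(Q)}^2+\alpha j(\hat u)+C[r]+C\int_T^\infty|\hat u|_1^p\,dt,$$

*where the last term is absent for $p=\infty$.*

*Proof.* Apply Lemma 2.4 with $\chi$ as in the proof of Theorem 3.3. The corrected control $u$ satisfies $j(u-\bar u)\to0$ and $\|u-\hat u\|_{L^1\cap L^\infty}\le C[r]$. Since $\hat y$ is uniformly bounded, also $\|y_u\|_{L^2(Q)}^2\le\|\hat y\|_{L^2(Q)}^2+C[r]$.

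If $p=\infty$ and $T$ is large, $\hat u$ is admissible and $|\hat u_i|\le\gamma_i/2$ wherever it is corrected. Hence $u\in\mathcal U_{ad}$. If $p<\infty$, then

$$\|u_i\|_{L^p}^p\le\gamma_i^p+\int_T^\infty|\hat u_i|^p\,dt+C[r].$$

The assertion now follows from Definition 3.1. ■

*Proof of Theorem 5.1.* Throughout, $T$ is large and the constants do not depend on it.

*Step I. A rough comparison.* Let $(\hat u,\hat y)=(\bar u,\bar y)$ up to time $T$. For $t>0$ set $\hat u(T+t)=0$ and $\hat y(T+t)=(1-t)^+e^{-tA}\bar y(T)$. Then $[r]\le CY(T)$, and Lemma 5.2 yields $E(T)+U(T)\le CY(T)$. From (2.3) and (2.4) we have

$$\int_T^\infty Y^2dt\le C\big(Y(T)^2+E(T)+U(T)^2\big).\tag{5.5}$$

Consequently,

$$H(T):=\int_T^\infty(Y^2+|\bar u|_1)\,dt\le CY(T).\tag{5.6}$$

Thus $H^2\le-CH'$ almost everywhere, which proves i).

From now on the hypotheses of ii) are in force. If $Y(T)=0$ for some large $T$, then $\bar y$ and $\bar u$ vanish afterwards by (5.6), and only Step VI is needed. We may therefore assume $0<Y(T)\le1$.

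*Step II. The state is close to a neutral orbit.* We have $\partial_t\bar y+A\bar y=G:=B\bar u-f(\bar y)$, and $\int_T^\infty\|G\|_\infty dt\le CY(T)$ by (5.6). Represent $\Pi_+\bar y$ and $\Pi_0\bar y$ by Duhamel's formula starting at $T$. Since $\bar y$ is bounded, the remaining component is

$$\Pi_-\bar y(t)=-\int_t^\infty e^{(s-t)A}\Pi_-G(s)\,ds.$$

From (2.2), (5.1), and Young's convolution inequality we get

$$\sup_{t\ge T}Y(t)\le CY(T),\qquad\int_T^\infty\|(I-\Pi_0)\bar y\|^2dt\le CY(T)^2.\tag{5.7}$$

For $l\ge0$ put $T_l=T+l\tau$, $I_l=[T_l,T_{l+1})$, and $z_l=\Pi_0\bar y(T_l)$. On $I_l$ define $\tilde y(t)=e^{-(t-T_l)A}z_l$. There we have $\|\Pi_0\bar y-\tilde y\|\le C\int_{I_l}\|G\|_\infty dt$. Squaring, summing over $l$, and using (5.7) gives

$$\int_T^\infty\|\bar y-\tilde y\|^2dt\le CY(T)^2.\tag{5.8}$$

*Step III. A lower bound for $U(T)$.* Choose $\zeta_l\in K$ with $(\zeta_l,z_l)=|z_l|_K$, and set $\xi(t)=e^{(t-T_l)A^*}\zeta_l\in K$ on $I_l$. By (5.1),

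$$z_{l+1}-z_l=\int_{I_l}e^{(t-T_l)A}\Pi_0G\,dt.$$

Therefore

$$|z_l|_K-|z_{l+1}|_K\le(\zeta_l,z_l-z_{l+1})=-\int_{I_l}(\xi,G)\,dt\le\int_{I_l}\big(|\bar u|_1+(\xi,f(\bar y))\big)dt.$$

We sum over $l$, noting that $z_l\to0$. As $t\to\infty$, we have $f(\bar y)=\frac12f_{yy}(\cdot,0)\bar y^2+o(1)\bar y^2$ uniformly in $x$. Moreover, for every $\varepsilon>0$,

$$|\bar y^2-\tilde y^2|\le\varepsilon\bar y^2+C_\varepsilon(\bar y-\tilde y)^2.$$

Thus we may replace $\bar y^2$ by $\tilde y^2$, apply (5.2) on each $I_l$, and return to $\bar y^2$, with errors controlled by (5.8). For every $\varepsilon>0$ and all large $T$ this gives

$$|z_0|_K\le U(T)+\Big(\frac\kappa2+\varepsilon\Big)E(T)+C_\varepsilon Y(T)^2.\tag{5.9}$$

*Step IV. A competitor that spends at most $|z_0|_K$ after time $T$.* In this step $Y$ without argument means $Y(T)$. The set $K$ is the polar of the compact set

$$\{\pm e^{tA}b_i:1\le t\le1+\tau,\ 1\le i\le m\}.$$

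The convex hull of this set is therefore the unit ball of $|\cdot|_K$. By Carathéodory's theorem,

$$-z_0=\sum_{l=0}^dc_l\,e^{t_lA}b_{i_l},\qquad\sum_{l=0}^d|c_l|=|z_0|_K\le CY,\qquad t_l\in[1,1+\tau].$$

We spread each of these impulses over $k\in\mathbb N$ periods, in pulses of half width $h\in(0,1]$. With the unit vectors $e_i$ of $\mathbb R^m$, let $\hat u=\bar u$ on $(0,T)$ and $\hat u(T+t)=v(t)$ for $t>0$, where

$$v(t)=\sum_{l=0}^dc_l\,\Theta(t-t_l)\,e_{i_l},\qquad\Theta(t)=\frac1{2kh}\sum_{l=0}^{k-1}\mathbf 1_{(-h,h)}(t-l\tau).$$

Then $v$ is supported in $[0,k\tau+2]$, $j(v)\le|z_0|_K$, and $|v|_1\le CY/(kh)$. By (5.1), the part of $z_0$ that $v$ fails to remove is

$$\varrho=z_0+\int_0^\infty e^{tA}\Pi_0Bv\,dt=\sum_{l=0}^dc_le^{t_lA}\Big(\frac1{2h}\int_{-h}^he^{sA}ds-I\Big)b_{i_l}.$$

Hence $\|\varrho\|_\infty\le CYh^2$, and $\varrho=0$ if $A=0$ on $X_0$. For $t\ge0$ define

$$\begin{aligned}\hat y(T+t)={}&e^{-tA}\Pi_+\bar y(T)+\int_0^te^{-(t-s)A}\Pi_+Bv\,ds-\int_t^\infty e^{(s-t)A}\Pi_-Bv\,ds\\&+e^{-tA}\Big(z_0+\int_0^te^{sA}\Pi_0Bv\,ds-\min\{t,1\}\varrho\Big).\end{aligned}$$

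This function is bounded by $CY$. For $t\ge k\tau+2$ only its $\Pi_+$ component remains, and it decays exponentially. The residual at time $T+t$ is $f(\hat y)-\mathbf 1_{(0,1)}(t)e^{-tA}\varrho$. It follows that

$$\int_T^\infty\big(\|\hat y\|_\infty^2+\|r\|_\infty\big)dt\le C\big(kY^2+\|\varrho\|_\infty\big).\tag{5.10}$$

The mismatch $w_T=\hat y(T)-\bar y(T)$ lies in the range of $\Pi_-$ and satisfies $\|w_T\|_\infty\le CY$. We remove it by changing the past:

$$\hat y(t)=\bar y(t)+\min\{t,1\}\,e^{(T-t)A}w_T,\qquad0\le t\le T.$$

Then $\hat y(0)=y_0$ and $\|\hat y(t)-\bar y(t)\|_\infty\le CYe^{-\omega(T-t)}$. The residual on $(0,T)$ is

$$r=\mathbf 1_{(0,1)}(t)e^{(T-t)A}w_T+f(\hat y)-f(\bar y).$$

Both $|f(\hat y)-f(\bar y)|$ and $|\hat y^2-\bar y^2|$ are at most $CYe^{-\omega(T-t)}(Y(t)+Y)$. Therefore

$$\int_0^T\big(\|\hat y\|^2-\|\bar y\|^2\big)dt\le CD(T),\qquad\int_0^T\|r\|_\infty dt\le CD(T),\tag{5.11}$$

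where

$$D(T)=Y(T)^2+e^{-\omega T}+\int_0^Te^{-\omega(T-t)}Y(t)^2dt.$$

Note that $D(T)\to0$. It remains to choose $k$ and $h$ so as to control

$$\Delta=kY^2+\|\varrho\|_\infty+Y^p(kh)^{1-p}.$$

The last term bounds $\int_T^\infty|\hat u|_1^p\,dt$ up to a constant and is absent for $p=\infty$.

- If $A=0$ on $X_0$, take $k=h=1$. Then $\Delta\le CY^2$, because $p\ge2$.
- If $p\ge3$, take $k=1$ and $h=Y^{1/2}$. Then $\Delta\le CY^2$, because $(p+1)/2\ge2$.
- Otherwise take $k=\lceil Y^{-1/\beta}\rceil$ and $h=Y^{(1-1/\beta)/2}$. Then $\Delta\le CY^{2-1/\beta}$, because $\frac{p+1}2+\frac{3(p-1)}{2\beta}=2-\frac1\beta$.

Put $\vartheta=1$ in the first two cases and $\vartheta=1-\frac1{2\beta}$ in the third. In all cases $\Delta\le CD(T)^\vartheta$ and $Y/(kh)\to0$. Thus Lemma 5.2 applies, and with (5.10) and (5.11) it gives

$$\frac12E(T)+\alpha U(T)\le\alpha|z_0|_K+CD(T)^\vartheta.\tag{5.12}$$

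*Step V. Decay of the state.* Insert (5.9) into (5.12). The terms $\alpha U(T)$ cancel. Since $\alpha\kappa<1$, a small $\varepsilon$ yields $E(T)\le CD(T)^\vartheta$. By (5.5) and (5.6), the same bound holds for $\int_T^\infty Y^2dt$. For $\mathcal D(T)=\int_T^\infty D\,dt$, Fubini's theorem now gives, for almost all large $T$,

$$\mathcal D(T)\le\Big(1+\frac1\omega\Big)\int_T^\infty Y^2dt+\frac{D(T)}\omega\le C\big(-\mathcal D'(T)\big)^\vartheta.$$

If $\vartheta=1$, then $\mathcal D$ decays exponentially. Otherwise $\mathcal D(T)\le CT^{-\vartheta/(1-\vartheta)}=CT^{1-2\beta}$. The first inequality in (5.7) implies

$$TY(2T)^2\le C\int_T^{2T}Y^2dt\le C\mathcal D(T).$$

Together with (5.6), this proves the estimates for $\bar y$ and $\bar u$.

*Step VI. Convergence of the adjoint state.* In (4.2) we now have $\|q(t)\|\le CY(t)$. Hence $\Pi_\pm^*\bar\varphi$ satisfy the asserted bounds, after decreasing $\nu$ if necessary. The function $e^{-tA^*}\Pi_0^*\bar\varphi(t)$ has the integrable derivative $-e^{-tA^*}\Pi_0^*q(t)$. Denoting its limit by $\alpha\zeta$, we obtain

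$$\|\Pi_0^*\bar\varphi(t)-\alpha e^{tA^*}\zeta\|\le C\int_t^\infty Y\,ds.\tag{5.13}$$

Finally, $\bar\varphi(l\tau)\to\alpha\zeta$ as $l\to\infty$, so $\zeta\in K$ by Theorem 4.1. ■

**Corollary 5.3** *Let $g=y_d=0$, and let $\bar u$ be a calm minimizer.*

*i) Assume (5.1) and $\alpha\kappa<1$. Then every $\bar u_i$ with $N_i(\zeta)<1$ switches off. In general position, this applies to all but at most $d$ actuators. If $A=0$ on $X_0$, no $\bar u_i$ changes sign after some finite time.*

*ii) Let the spectrum of $A$ on the imaginary axis be a simple pair $\pm\mathrm i\sigma$, $\sigma>0$. Then (5.1) holds and $\kappa=0$, so that Theorem 5.1-ii applies for every $\alpha$. For large $t$, each $\bar u_i(t)$ vanishes unless $t$ is within distance $Ct^{-2}$ of a fixed arithmetic progression of step $\pi/\sigma$. In particular, $\{t:\bar u(t)\ne0\}$ has finite measure.*

*Proof.* Statement i) follows from (3.6) and the convergence of the adjoint state. For ii), take $\tau=2\pi/\sigma$. The integrand on the left of (5.2) changes sign under a shift by $\tau/2$, so $\kappa=0$. Since $\beta\ge5$, Theorem 5.1 gives $|\bar\phi_i(t)|\le\alpha|\cos(\sigma t-\theta_i)|+Ct^{-4}$ for some $\theta_i$. It remains to use (3.6). ■

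## 6. Sharpness of the results

Optimality in the examples is verified by the following lemma. For $p=\infty$, the sum over $i$ in it is omitted.

**Lemma 6.1** *Let $\bar u\in\mathcal U_{ad}$ have finite cost and satisfy the conclusions of Theorem 3.3. Let $u\in\mathcal U$ have finite cost, with $u\in\mathcal U_{ad}$ if $p=\infty$, and set $w=y_u-\bar y$. Then*

$$J(u)-J(\bar u)+\sum_i\frac{\mu_i}p\big(\|u_i\|_{L^p}^p-\gamma_i^p\big)\ge\int_Q\Big(\frac{w^2}2-\bar\varphi\big(f(y_u)-f(\bar y)-f_y(\bar y)w\big)\Big)dx\,dt.\tag{6.1}$$

*If $f=0$, then $\bar u$ is the unique solution of (P), and it is calm.*

*Proof.* Test (3.3) with $w$ on $(0,T)$. The boundary term $(\bar\varphi(T),w(T))$ tends to zero by Lemma 2.3. Hence $J(u)-J(\bar u)$ equals the right hand side of (6.1) plus

$$\sum_i\int_0^\infty\big(\bar\phi_i(u_i-\bar u_i)+\alpha|u_i|-\alpha|\bar u_i|\big)dt.$$

Now apply (3.4). Uniqueness follows because $w=0$ implies $u=\bar u$. ■

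### 6.1. Failure of switch-off

**Theorem 6.2** *Let $d\ge1$, $y_0=0$, and*

$$\alpha\max_{\zeta\in K}\|f_{yy}(\cdot,0)\zeta\|_\infty<1.\tag{6.2}$$

*For every $p$ and all bounds $\gamma_i$, there are $g$ and $y_d$ such that (P) has a unique solution, which is calm and does not switch off. If $A=0$ on $X_0$, they can be chosen so that this solution takes every sustainable pattern on a set of infinite measure.*

*Proof.* For small $\varepsilon>0$ we construct $\bar u\in\mathcal U_{ad}$ and $\bar\varphi$ satisfying (3.4), with $\bar\varphi(t)\in(1+\varepsilon)\alpha K$. We then set $g=-B\bar u$ and $y_d=\partial_t\bar\varphi-A^*\bar\varphi$. Thus $\bar y=0$, and (3.3) holds.

*Case I: zero is an eigenvalue of $A$.* Consider the patterns for which (4.1) holds with some $\zeta_s\in K\cap\ker A^*$. At least one of them is nonzero, and they comprise all sustainable patterns if $A=0$ on $X_0$. Let $s^k$, $k\ge0$, run through them cyclically. On $[2^k/\varepsilon,2^k/\varepsilon+1]$ put $\bar\varphi=-\alpha\zeta_{s^k}$ and $\bar u=\varepsilon2^{-k}s^k$. Elsewhere put $\bar u=0$. Interpolate $\bar\varphi$ affinely between these intervals, and keep it constant before the first one. Then (3.4) holds with $\mu_i=0$, and $J(\bar u)=O(\varepsilon)$.

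*Case II: otherwise.* Now $A^*$ has an eigenvalue $\mathrm i\sigma\ne0$. Let $\zeta$ be the real part of an eigenfunction, scaled so that $\max_iN_i(\zeta)=1$, and put

$$\bar\varphi(t)=\alpha(1+\varepsilon e^{-t})e^{tA^*}\zeta.$$

For small $\varepsilon$, the set $\{|\bar\phi_i|>\alpha\}$ is empty if $N_i(\zeta)<1$. If $N_i(\zeta)=1$, it is open, unbounded, and of measure $O(\sqrt\varepsilon)$. On this set let

$$\bar u_i=-c_i\operatorname{sign}(\bar\phi_i)(|\bar\phi_i|-\alpha)^{1/(p-1)},$$

with $c_i>0$ such that $\|\bar u_i\|_{L^p}=\gamma_i$. The exponent is zero for $p=\infty$. Elsewhere let $\bar u_i=0$. Then (3.4) holds, and Hölder's inequality gives $J(\bar u)\to0$ as $\varepsilon\to0$.

In both cases, let $u\in\mathcal U$ satisfy $J(u)\le J(\bar u)$. Then $\|y_u\|_{L^2(Q)}$ and $j(u-\bar u)$ tend to zero with $\varepsilon$, uniformly in $u$. By Lemma 2.3, so does $\|y_u\|_{L^\infty(Q)}$. By (6.2), the right hand side of (6.1) is at least $c\|y_u\|_{L^2(Q)}^2$ with $c>0$ once $\varepsilon$ is small. This proves optimality, uniqueness, and calmness. ■

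For self-adjoint operators, failure is the generic behavior, and no restriction on $\alpha$ is needed.

**Theorem 6.3** *Let $a_{ij}=a_{ji}$ and $d\ge1$. There is a meager linear subspace $\mathcal M\subset L^2(Q)$, depending only on $A$ and $g$, such that for $y_d\notin\mathcal M$ no calm minimizer switches off.*

*Proof.* Fix $\zeta\in\ker A$ with $\|\zeta\|=1$. For $T\in\mathbb N$ set

$$\ell_T=\Big(\frac1T+\int_{T/2}^\infty\|g\|^2dt\Big)^{-1/4},\qquad\Phi_T(y_d)=\int_T^{T+\ell_T}(y_d,\zeta)\,dt.$$

The functionals $\Phi_T$ have norms $\sqrt{\ell_T}\to\infty$. By the uniform boundedness principle, $\mathcal M=\{y_d:\sup_T|\Phi_T(y_d)|<\infty\}$ is meager.

Suppose that a calm minimizer switches off. Testing (1.1) with $\bar y$ shows that $\bar y\in L^2(0,\infty;H^1(\Omega))$. Hence the energy

$$\mathcal E(t)=\frac12\langle A\bar y(t),\bar y(t)\rangle+\int_\Omega\int_0^{\bar y(x,t)}f(x,s)\,ds\,dx$$

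is integrable. After the control has switched off, maximal $L^2$ regularity and the symmetry of $A$ give

$$\mathcal E'=-\|\partial_t\bar y\|^2+(g,\partial_t\bar y)\le-\tfrac12\|\partial_t\bar y\|^2+\tfrac12\|g\|^2.$$

We integrate from a point of $(T/2,T)$ where $\mathcal E\le C/T$ up to times $t_k\to\infty$ with $\mathcal E(t_k)\to0$. This gives $\int_T^\infty\|\partial_t\bar y\|^2dt\le C\ell_T^{-4}$ for large $T$. Consequently,

$$\sup_{t\ge T}\|\bar y(t)\|^2\le2\int_T^\infty\|\bar y\|\,\|\partial_t\bar y\|\,dt\le C\ell_T^{-2}.$$

Testing (3.3) with $\zeta\in L^\infty(\Omega)$ and using the boundedness of $\bar\varphi$, we find

$$|\Phi_T(y_d)|\le C+C\ell_T\sup_{t\ge T}\|\bar y(t)\|\le C.$$

Thus $y_d\in\mathcal M$. ■

### 6.2. The number $d$, the threshold, and the exponent

In this subsection $g=y_d=0$.

**Proposition 6.4** *Let $A$ be self-adjoint, $d\ge1$, $f=0$, and $p=2$, and let the actuators be in general position. For every $\alpha$ there are $y_0$ and bounds $\gamma_i$ such that the solution of (P) is calm and exactly $d$ of its components do not switch off.*

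*Proof.* Let $\zeta$ be a vertex of the polytope $K$. The set $I=\{i:|(\zeta,\psi_i)|=1\}$ has exactly $d$ elements, and $(b_i)_{i\in I}$ is a basis of $X_0$. Changing the signs of some $\psi_i$, we may assume $(\zeta,\psi_i)=-1$ for $i\in I$.

Let $\Gamma$ be the Gram matrix of this basis. A minimizer $v$ of $v^\top\Gamma v$ on the unit simplex satisfies $(\Gamma v)_i\ge v^\top\Gamma v>0$. After a small perturbation, both $v$ and $\Gamma v$ have positive entries. Extend $v$ by zero outside $I$, and for small $\nu>0$ put

$$\bar u=e^{-\nu t}v,\qquad\bar y=e^{-\nu t}(A-\nu)^{-1}Bv,\qquad\bar\varphi=\alpha\zeta+e^{-\nu t}(A^2-\nu^2)^{-1}Bv.$$

These functions solve (1.1) and (3.3) with $y_0=\bar y(0)$, which is bounded by (2.1). Since $\nu^2(A^2-\nu^2)^{-1}\to-\Pi_0$ as $\nu\to0$, we can fix $\nu$ so that

$$\mu_i:=-\big((A^2-\nu^2)^{-1}Bv,\psi_i\big)/v_i>0\qquad\forall i\in I.$$

Then $\bar\phi_i+\alpha+\mu_i\bar u_i=0$ for $i\in I$. Scaling $v$ down, we also have $|\bar\phi_i|<\alpha$ for $i\notin I$. Set $\gamma_i=\|\bar u_i\|_{L^2}$ for $i\in I$, and $\gamma_i=1$, $\mu_i=0$ otherwise. Lemma 6.1 completes the proof. ■

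**Proposition 6.5** *Let $\Omega=(0,1)$, $A=-\partial_{xx}$, $f(y)=y^2+y^3$, $m=1$, and $\psi_1=y_0=1$. Then $\kappa=2$. If $\alpha\kappa\ge1$, the control $\bar u=0$ is a calm global minimizer, and $t\bar y(t)\to1$.*

*Proof.* Here $X_0$ consists of the constants and $K=[-1,1]$, so $\kappa=2$. All states solve $y'=-y^2-y^3+u$. The function $W(y)=\frac12\log(1+y^+)$ satisfies

$$-\frac d{dt}W(y_u)\le\frac12y_u^2+\frac12|u|$$

almost everywhere, with equality for $u=0$. For $\alpha\ge\frac12$ it follows that $J(u)\ge W(1)=J(0)$ for every $u\in\mathcal U$. Finally, $(1/\bar y)'=1+\bar y\to1$. ■

Thus Theorem 5.1-ii can fail already at $\alpha\kappa=1$, and the rate in Theorem 5.1-i is attained.

For the last example, let $\Omega$ be the unit disc and let $\lambda_1$ be the first positive Neumann eigenvalue of $-\Delta$. Take $a_{11}=a_{22}=1$, $a_{12}=-a_{21}=(1-|x|^2)/2$, and $a_0=-\lambda_1$. In polar coordinates, $A=-\Delta-\partial_\theta-\lambda_1$ with the usual Neumann condition. This operator is normal, and the range of $\Pi_-$ consists of the constants. The space $X_0$ is the two dimensional eigenspace of $\lambda_1$, on which $e^{tA}$ is a rotation of period $2\pi$. We take $m=2$, a unit vector $\psi_1\in X_0$, and $\psi_2=1$. Then Assumption 2.2 holds.

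**Proposition 6.6** *In this setting let $f=0$, $y_0\in X_0\setminus\{0\}$, and $2\le p<3$. For all sufficiently small $\gamma_1$, problem (P) has a unique solution. It is calm, and*

$$0<\limsup_{t\to\infty}t^\beta\|\bar y(t)\|_\infty<\infty.$$

*Proof.* The control with $u_2=0$ and

$$u_1(t)=-\frac1{\pi k}(y_0,e^{tA}\psi_1)\mathbf 1_{(0,2\pi k)}(t)$$

steers $y_0$ to zero, and its $L^p$ norm tends to zero as $k\to\infty$. Hence the function $\mathcal V$ of Proposition 3.2 is finite on $(0,\infty)$. It is also convex, so (3.2) holds at $\lambda=1$. The solution, which is unique by strict convexity, is therefore calm. By orthogonality, $\bar u_2=0$ and $\bar y(t)\in X_0$. The upper bound follows from Theorem 5.1.

If $\mu_1=0$, then (6.1) shows that $\bar u$ is the unique minimizer of $J$ on all of $\mathcal U$. Such a minimizer is independent of $\gamma_1$, and it is nonzero because $J(0)=\infty$. Hence $\mu_1>0$ for small $\gamma_1$.

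Put $Y(t)=\|\bar y(t)\|_\infty$ and $Z(t)=\int_t^\infty Y\,ds$. From (3.4) and (5.13) we have, for some $\theta_1$,

$$\mu_1|\bar u_1(t)|^{p-1}=(|\bar\phi_1(t)|-\alpha)^+\le\big(\alpha|\cos(t-\theta_1)|-\alpha+CZ(t)\big)^+.$$

On $(t,t+1)$ the control is thus bounded by $CZ(t)^{1/(p-1)}$, and it vanishes outside a set of measure at most $CZ(t)^{1/2}$. Since $e^{tA}$ is a rotation on $X_0$ and $\bar y(t)\to0$,

$$Y(t)\le C\int_t^\infty|\bar u_1|\,ds\le C\sum_{k=0}^\infty Z(t+k)^\rho,\qquad\rho=\frac1{p-1}+\frac12.\tag{6.3}$$

Here $\rho>1$ because $p<3$, and $(\beta-1)\rho=\beta+1$.

Suppose that $S(T)=\sup_{t\ge T}t^\beta Y(t)$ tends to zero. For $t\ge T\ge1$ we have $Z(t)\le S(T)t^{1-\beta}$, so (6.3) gives $S(T)\le CS(T)^\rho$. Thus $S(T)=0$ for large $T$.

Let $T_0$ be the first zero of $Z$. It is positive because $y_0\neq0$. For $t<T_0$ close to $T_0$, (6.3) gives $Y(s)\le CZ(t)^\rho$ for all $s\in(t,T_0)$. Integration yields $0<Z(t)\le CZ(t)^\rho$, which is impossible as $t\uparrow T_0$. ■
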